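# Round-Differentially-Private Volume Matching with Liquidity and Loss Independent of the Number of Traders

Claude

*Autonomous unpublished manuscript*

## Abstract

A dark pool run by a trusted curator should hide both the order of a trader and whether it was executed. Chiang, David, Gama and Lebeda (AFT 2023) formalized this as *round-differential-privacy* and achieved it for unit orders at a fixed price. With $n$ traders and fixed privacy parameters, their mechanism can lose $\Theta(n)$ trades per round. It needs more than $n$ units of liquidity per round, and the funds it freezes grow linearly with the number $m$ of rounds.

We obtain the same privacy at costs that do not depend on $n$. Let $\varepsilon\le1$, $\delta\le 1/(2m)$ and $\ell=\ln(1/\delta)$. Our curator keeps a secret state between rounds. With probability one, it runs all $m$ rounds on one deposit of $O((\ell+\log^2m)/\varepsilon)$ units and loses $O(\ell/\varepsilon^2+(\ell/\varepsilon)\ln\ln(em))$ trades per round.

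For small $\delta\le\min\{\varepsilon^5,1/m\}$ we prove matching lower bounds. The deposit is optimal when the market is large compared with $m$, $\ell/\varepsilon$ and the loss. The loss is optimal when $n\ge\ell^2/\varepsilon^2$ and the deposit is at most a small multiple of $\sqrt m\,\ell/\varepsilon^2$.

**Keywords and phrases** Differential Privacy, Correlated Outputs, Dark Pools, Continual Counting

## 1 Introduction

A trusted curator collects a private input from each of $n$ clients and hands a private output back to each. A coalition of clients can learn about the remaining client in two ways: its outputs depend on that client's input, and they are correlated with that client's output. Chiang, David, Gama and Lebeda [5] call a mechanism *round-differentially-private* (round-DP) if both effects are bounded.

Their application is the dark pool, where orders are hidden to prevent front-running. Exact matching is not private, since every executed buy reveals an executed sell. Their algorithm rDP-Volume-match therefore applies randomized response to a maximum matching. A liquidity provider absorbs the imbalance, and a random part of its funds is frozen until an epoch of $m$ rounds ends. The main theorem of [5] (Theorem 11 there) states that this is $(\varepsilon^{\sf in}+\varepsilon^{\sf out},\delta)$-$(\varepsilon^{\sf out},\delta)$-$m$-round-DP.

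This guarantee is expensive. Each matched order is dropped with probability $1/(1+e^{\varepsilon^{\sf in}})$, which exceeds a quarter when $\varepsilon^{\sf in}\le1$. The provider must be able to absorb $n$ trades in each round. Even if those trades are passed to an outside market, as [5] suggests, every round freezes a further $\rho^{\sf max}$ units. For small $\delta$, $\rho^{\sf max}$ is of order $\ln(1/\delta)/\varepsilon^{\sf out}$.

We give an $(\varepsilon,\delta)$-$(\varepsilon,\delta)$-$m$-round-DP mechanism for $\varepsilon\le1$ and $\delta\le1/(2m)$ with the following costs (§4). Taking $\varepsilon=\min\{1,\varepsilon^{\sf out}\}$ gives the guarantee of [5] for every $\varepsilon^{\sf in}$. Throughout, $\ell=\ln(1/\delta)$.

| | Chiang et al. [5] | This work |
|---|---|---|
| Trades lost per round | $\Theta(n)$ for fixed $\varepsilon^{\sf in}$ | $O(\ell/\varepsilon^2+(\ell/\varepsilon)\ln\ln(em))$ |
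| Liquidity required | $n+\rho^{\sf max}$ in every round | $O((\ell+\log^2m)/\varepsilon)$ once |
| Frozen by the end of the epoch | $m\rho^{\sf max}$ | $O((\ell+\log^2m)/\varepsilon)$ |
| Burned to make privacy permanent | $m\rho^{\sf max}$ | $O(\ell/\varepsilon)$ |

Our bounds hold with probability one and use no outside market. Unlike the curator of [5], ours consults a secret state from earlier rounds. If that is not allowed, one can repeat the case $m=1$ independently. This loses $O(\ell/\varepsilon^2)$ trades and uses $O(\ell/\varepsilon)$ units of liquidity per round.

The mechanism exposes only a bounded number of secretly chosen orders to chance, and executes the other matched orders for certain. It keeps the provider's position small by slightly favouring one side, chosen from a noisy reading of that position. Thin markets need care. Closing the market after a noisy threshold test would correlate all outputs, so we instead raise the execution rate along a deterministic ramp.

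In §5 we show that both costs are optimal up to constant factors, for small $\delta\le\min\{\varepsilon^5,1/m\}$ and sufficiently large markets. The bound on the loss, including its $\ln\ln m$ term, applies to mechanisms whose deposit is at most a small multiple of $\sqrt m\,\ell/\varepsilon^2$. It holds because output privacy forces the number of executions to concentrate almost as if they were independent. The $\log^2m$ term in the deposit follows by reduction from a theorem of Harrison and Leeman [11].

### 1.1 Related Work

**Differentially private markets.** Input privacy in this model is a form of joint differential privacy [13], which Hsu et al. [12] applied to allocation. Closest to our single-round bounds are the call auctions of Diana et al. [6]. At a fixed price, their lottery mechanism has loss and inventory $O(\log(n/\alpha)/\varepsilon)$ with probability $1-O(\alpha)$. They also prove a lower bound on the loss and observe that some inventory is unavoidable. They do not require output privacy, and Lemma 15 shows that with it, loss plus inventory must be quadratic in $1/\varepsilon$.

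**Dark pool markets.** Arote et al. [1] survey private order matching. Polychroniadou et al. [14] obtain maximum matchings under a weaker notion, which stops protecting an order once it is fully executed. From [5] we take the privacy definition, random execution, freezing and burning, and the observation that freezing an entire deposit hides the provider's balance perfectly. We know of no earlier round-DP mechanism whose loss and liquidity are independent of $n$.

**Continual counting and other tools.** Our noisy reading is the binary tree counter [4, 8], reweighted by an $\ell_\infty$ penalty in the style of Steinke and Ullman [16]. Such counters have been used to publish prices [9] and inventories [15]. Their optimality was proved by Bairaktari, Dahl and Larsen [2] and by Harrison and Leeman [11]. Privacy from binomial noise is due to Dwork et al. [7]. We also use a standard exponential drift argument (cf. [10]) and an elementary case of the van den Berg–Kesten inequality [3].

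## 2 Preliminaries

**Differential privacy.** We express all guarantees through one relation.

▶ **Definition 1 (Closeness).** *Distributions $P,Q$ are $(\varepsilon,\delta)$-close if $P(A)\le e^\varepsilon Q(A)+\delta$ and $Q(A)\le e^\varepsilon P(A)+\delta$ for all events $A$.*

An algorithm on $\{0,1\}^m$ is $(\varepsilon,\delta)$-DP if its output laws on any two inputs differing in one bit are $(\varepsilon,\delta)$-close. The next fact is the case $\varepsilon=1$, $\delta=m^{-1/2}$ of the $\ell_\infty$ lower bound in [11]. It is used only for the $\ln^2m$ term of Lemma 13.

▶ **Fact 2 ([11]).** *There is $c>0$ such that, for all large $m$, every $(1,m^{-1/2})$-DP algorithm mapping $z\in\{0,1\}^m$ to $\hat c\in\mathbb R^m$ satisfies $\mathbb E\max_t|\hat c_t-\sum_{i\le t}z_i|\ge c\ln^2m$ for some $z$.*

**Tail bounds.** If $X$ is a sum of independent Bernoulli variables with $\mathbb EX\le\mu$, then for $a,\theta>0$,
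$$\mathbb Ee^{\theta X}\le e^{\mu(e^\theta-1)},\qquad \Pr[X\ge a]\le(e\mu/a)^a,\qquad \Pr[|X-\mathbb EX|\ge a]\le2e^{-a^2/(2\mu+a)}.\tag{1}$$
If a binomial variable has an integer mean, that mean is also its median.

## 3 Round-differential-privacy and its costs

### 3.1 The market

In round $t\in[m]$, trader $i\in[n]$ submits $x_{i,t}\in\{+1,-1,0\}$, meaning a unit buy, a unit sell or a dummy order. The curator privately returns a *fill* $f_{i,t}\in\{0,1\}$, which is $0$ for a dummy. Let $B_t,S_t$ count the buy and sell orders, and let $K^b_t,K^s_t$ count those filled. The *imbalance* is $I_t=K^b_t-K^s_t$, and the provider's *position* is $C_t=I_1+\dots+I_t$.

▶ **Definition 3 (Capital and loss).** *A mechanism has capital $L$ if, on every input and with probability one, $|C_t|\le L$ for all $t$. Its loss in round $t$ is $\min(B_t,S_t)-\min(K_t^b,K_t^s)$. It has expected loss $\Lambda$ if this has expectation at most $\Lambda$ on every input and in every round.*

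With capital $L$, the provider deposits $L$ units of each asset. The balances $L\pm C_t$ are never negative, so nothing is minted. We freeze the whole deposit for the epoch, and the provider observes nothing during that time.

### 3.2 Multi-round privacy

We specialize [5, Definition 8] to this market. As there, the input sequence $\bar x=(x_{i,t})$ is arbitrary but fixed, and the guarantee covers the epoch. The *view against trader $h$* consists of the outputs of all other parties in all rounds.

▶ **Definition 4 ($m$-round-DP).** *A mechanism is $(\varepsilon,\delta)$-$(\varepsilon,\delta)$-$m$-round-DP if the following hold for every input $\bar x$, trader $h$ and round $j$.*

*(a) The laws of the view against $h$ under $\bar x$, and under $\bar x$ with $x_{h,j}$ replaced by $0$, are $(\varepsilon,\delta)$-close.*

*(b) Under $\bar x$, the laws of that view given $f_{h,j}=1$ and given $f_{h,j}=0$ are $(\varepsilon,\delta)$-close, whenever both events have positive probability.*

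Condition (b) applies even when one of the two events is very rare. A small overall failure probability therefore cannot simply be added to $\delta$.

## 4 A round-differentially-private market mechanism

### 4.1 Steered volume matching

**Parameters.** Let $c_0$ be a sufficiently large absolute constant, and put
$$\gamma=\frac{\varepsilon}{c_0},\quad\lambda=\ln\frac{c_0}\delta,\quad H=\lfloor\log_2m\rfloor+1,\quad L=\Big\lceil\frac{6H^2+10\lambda}\gamma\Big\rceil,\quad r_0=\Big\lceil\frac{2\lambda}\gamma\Big\rceil.$$

**The ramp.** When $r\ge r_0$ orders per side are exposed to chance, each is filled with probability about $q_r=\mu_r/r$. Here $\mu_r=\mu(z_r)$, where
$$z_r=\frac{\gamma(r-r_0)}\lambda-\ln\ln(em),\qquad \mu(z)=\begin{cases}\lambda\exp(1-e^{-z})&z\le0,\\ \lambda(1+z/2)^2&z\ge0.\end{cases}$$
Let $R$ be the least $r$ with $z_r\ge1/\gamma$. Then
$$R\le r_0+1+\frac\lambda\gamma\Big(\frac1\gamma+\ln\ln(em)\Big).\tag{2}$$
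The ramp starts at $\mu_{r_0}=\lambda/m$, so $m$ one-sided rounds move the position little. It ends at $\mu_R=\Theta(\lambda/\gamma^2)$, where binomial noise hides a shift by one.

**Tree noise.** Consider the dyadic intervals $v=\{a2^i+1,\dots,(a+1)2^i\}$ contained in $[m]$. Each round lies in at most $H$ of them. The binary expansion of $t$ partitions $[t]$ into at most $H$ of them. For a vector $Z=(Z_v)$, let $\xi_t(Z)$ be the sum of $Z_v$ over that partition, with $\xi_0=0$.

> **Steered-match**
>
> **Setup.** Set $C_0=0$. Draw independent Laplace variables $Z_v$ of scale $H/\gamma$. Accept $Z$ with probability $\min\{1,\exp(6H^2-\gamma\|\xi(Z)\|_\infty)\}$, and otherwise draw again.
>
> **In round $t$:**
>
> **1a. Padding.** If a side has fewer than $r_0$ orders, add phantom orders until it has $r_0$. Let $u$ be the size of the smaller padded side, and let $r=\min(u,R)$.
>
> **1b. Roles.** On each side, independently and uniformly at random, declare $u-r$ orders *firm*, $r$ orders *flexible*, and the rest *idle*.
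>
> **2a. Steering.** If $C_{t-1}+\xi_{t-1}\ge0$, set $s_t=+1$ and $(p^b,p^s)=(e^{-\gamma}q_r,q_r)$. Otherwise set $s_t=-1$ and $(p^b,p^s)=(q_r,e^{-\gamma}q_r)$.
>
> **2b. Filling.** Give each order an independent uniform $V\in[0,1]$. Fill the firm orders, the flexible buys with $V\le p^b$, and the flexible sells with $V\le p^s$. Discard the phantoms.
>
> **3. Guard.** If the result has $|C_{t-1}+I_t|>L$, undo all flexible fills. Return the fills and update the position.

**Figure 1** The Steered-match algorithm. Only the fills leave the curator.

### 4.2 Guarantees

▶ **Theorem 5.** *Let $n,m\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/(2m)$. Steered-match is $(\varepsilon,\delta)$-$(\varepsilon,\delta)$-$m$-round-DP. It has capital $L$, and its loss in every round is at most $R$ with probability one, where*
$$L=O\Big(\frac{\ell+\ln^2m}\varepsilon\Big),\qquad R=O\Big(\frac\ell{\varepsilon^2}+\frac\ell\varepsilon\ln\ln(em)\Big).$$

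The theorem follows from Lemmas 9 and 10, which rest on Lemmas 6–8. All proofs are in Appendix A.

Write $P\approx Q$ if $P$ and $Q$ are $(O(\gamma),O(e^{-\lambda}))$-close, with absolute constants that do not depend on $c_0$. The *unguarded* algorithm omits the test in step 3. In Lemmas 8–10, we fix an input $\bar x$ with $x_{h,j}\ne0$ and let $\bar x'$ be obtained by replacing that order with a dummy. Let $W$ consist of all fills except $f_{h,j}$. Thus $W$ determines the view against $h$.

▶ **Lemma 6.** *Let $g$ be the density of the accepted $Z$, and let $e_j$ be the indicator vector of the intervals containing $j$. Then $g(Z\pm e_j)/g(Z)\in[e^{-2\gamma},e^{2\gamma}]$ for all $Z$. Moreover, $\Pr[\|\xi\|_\infty>\Xi]\le2e^{-\lambda}$ for $\Xi=(6H^2+\lambda)/\gamma$.*

▶ **Lemma 7.** *Let $r_0\le r\le R$ and $\kappa\in\{1,e^{-\gamma}\}$. Then $q_r\le1/2$ and $\mu_r\le\lambda/\gamma^2$, and:*

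1. *$\mathrm{Bin}(r,\kappa q_r)\approx\mathrm{Bin}(r-1,\kappa q_r)$;*
2. *$\mathrm{Bin}(r,\kappa q_r)\approx\mathrm{Bin}(r-1,\kappa q_{r-1})$ if $r>r_0$;*
3. *$\mathrm{Bin}(R,\kappa q_R)\approx\mathrm{Bin}(R,\kappa q_R)-1$.*

▶ **Lemma 8.** *Consider round $j$ of the unguarded algorithm with a prescribed sign $s_j$, and let $b\in\{0,1\}$. The law of the other traders' fills under $\bar x$, given $f_{h,j}=b$, is $\approx$ their law under $\bar x'$. The probability of $f_{h,j}=b$ is positive, and reversing the sign changes it by a factor of at most $e^\gamma$.*

▶ **Lemma 9.** *In the unguarded algorithm, for $b\in\{0,1\}$,*
$$\mathrm{Law}_{\bar x}(W\mid f_{h,j}=b)\approx\mathrm{Law}_{\bar x'}(W).\tag{3}$$

▶ **Lemma 10.** *On any input, the unguarded algorithm has $\max_t|C_t|>L$ with probability at most $3e^{-\lambda}$. On $\bar x$, the same bound holds conditionally on any value of the pair $\omega$ consisting of the role and the variable $V$ of order $(h,j)$.*

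**The end of the epoch.** As in [5], returning the frozen funds exactly would end the guarantee. It is enough to burn once an amount of the order that [5] freezes in each round.

▶ **Corollary 11.** *Under the assumptions of Theorem 5, enlarge the deposit by $O(\ell/\varepsilon)$. After round $m$, all but $O(\ell/\varepsilon)$ units can be returned so that Definition 4 still holds with the returned amounts included in the view.*

## 5 Lower bounds for round-DP market mechanisms

The following bounds apply to all mechanisms, including those that keep state or treat traders asymmetrically.

▶ **Theorem 12.** *There are absolute constants $c,\delta_0>0$ with the following property. Let $0<\varepsilon\le1$ and $0<\delta\le\min\{\delta_0,\varepsilon^5,1/m\}$. Consider an $(\varepsilon,\delta)$-$(\varepsilon,\delta)$-$m$-round-DP mechanism for $n$ traders with capital $L$ and expected loss $\Lambda$.*

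*(i) If $n\ge4m^2(\Lambda+\ell)/\varepsilon$, then $L\ge c(\ell+\ln^2m)/\varepsilon$.*

*(ii) If $n\ge\ell^2/\varepsilon^2$ and $L\le c\sqrt m\,\ell/\varepsilon^2$, then $\Lambda\ge c\big(\ell/\varepsilon^2+(\ell/\varepsilon)\ln\ln(em)\big)$.*

Each part needs some restriction on the other cost: filling nothing takes no capital, and filling everything loses nothing. Steered-match meets the hypothesis of (i) for all large $n$. It meets the capital hypothesis of (ii) once $m/\varepsilon$ exceeds an absolute constant.

The next lemmas concern a mechanism and parameters as in the theorem. Part (i) uses only input privacy.

▶ **Lemma 13.** *If $n\ge4m^2(\Lambda+\ell)/\varepsilon$, then $L=\Omega((\ell+\ln^2m)/\varepsilon)$.*

Output privacy enters through a comparison with independent variables.

▶ **Lemma 14.** *Fix an input, a round and a set of traders. Let $X_1,X_2,\dots$ be their fills, or the complements of their fills. Put $p_i=\mathbb EX_i$ and $X=\sum_iX_i$. Let $X^+$ and $X^-$ be sums of independent Bernoulli variables with means $\min(1,e^\varepsilon p_i)$ and $e^{-\varepsilon}p_i$, respectively. For every $a$,*
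$$\Pr[X^-\ge a]-\delta\,\mathbb EX\ \le\ \Pr[X\ge a]\ \le\ \Pr[X^+\ge a]+\delta\,\mathbb EX.$$

▶ **Lemma 15.** *If $n\ge\ell^2/\varepsilon^2$, then $\Lambda+L/m\ge c_1\ell/\varepsilon^2$ for an absolute constant $c_1>0$.*

▶ **Lemma 16.** *If $n\ge\ell^2/\varepsilon^2$, $L\le\ell m^{3/4}$, and $m$ is at least an absolute constant $m_0$, then $\Lambda=\Omega((\ell/\varepsilon)\ln\ln m)$.*

The hard inputs for Lemma 15 have nearly $n/2$ orders on each side, so the $\ell/\varepsilon^2$ term persists in thick markets. Those for Lemma 16 are thin, and account for the first part of the ramp.

## 6 Future work

Our results are asymptotic. We have not optimized constants or implemented Steered-match with secure multi-party computation. Its noise $\xi$ is independent of the orders and could be generated during preprocessing.

We leave open the exact costs when the input and output privacy parameters differ greatly. We also do not treat limit orders. A published price outside a trader's limit reveals that the trader was not filled, so that setting calls for a version of condition (b) that accounts for the price.

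## References

1. P. Arote, A. Saiz, L. Kiffer. SoK: Privacy-preserving order matching. arXiv:2610.12535, 2026.
2. K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.
3. J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *J. Applied Probability*, 1985.
4. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
5. J. H. Chiang, B. David, M. Gama, C. J. Lebeda. Correlated-output differential privacy and applications to dark pools. *AFT*, LIPIcs 282, 11:1–11:23, 2023.
6. E. Diana, H. Elzayn, M. Kearns, A. Roth, S. Sharifi-Malvajerdi, J. Ziani. Differentially private call auctions and market impact. *EC*, 2020.
7. C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, M. Naor. Our data, ourselves: Privacy via distributed noise generation. *EUROCRYPT*, 2006.
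8. C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
9. R. Frongillo, B. Waggoner. Bounded-loss private prediction markets. *NeurIPS*, 2018.
10. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.
11. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 2026.
12. J. Hsu, Z. Huang, A. Roth, T. Roughgarden, Z. S. Wu. Private matchings and allocations. *STOC*, 2014.
13. M. Kearns, M. Pai, A. Roth, J. Ullman. Mechanism design in large games: Incentives and privacy. *ITCS*, 2014.
14. A. Polychroniadou, T.-H. H. Chan, A. Agrawal. Indifferential privacy: A new paradigm and its applications to optimal matching in dark pool auctions. arXiv:2502.13415, 2025.
15. A. Polychroniadou et al. Atlas-X equity financing: Unlocking new methods to securely obfuscate axe inventory data based on differential privacy. arXiv:2404.06686, 2024.
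16. T. Steinke, J. Ullman. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.

## A Proofs

### A.1 The mechanism

Since $c_0$ is large and $\delta\le1/(2m)$, the parameter $\gamma$ is small, $\lambda$ is large, $\lambda\ge\ln(em)$ and $4m^2\le e^{2\lambda}$. The relation $\approx$ is preserved by post-processing and mixtures, and by a bounded number of products and transitive steps.

**Proof. (Theorem 5)** Firm orders exist only if $u>R>r_0$, and then there are no phantoms. Both sides have equally many firm orders, so $I_t=0$ whenever the guard acts. By induction, $|C_t|\le L$ always.

If $\min(B_t,S_t)\le R$, the loss is trivially at most $R$. Otherwise, $\min(B_t,S_t)-R$ firm orders are filled on each side. The stated orders of $L$ and $R$ follow from the definition of $L$, from (2), and from $\lambda=O(\ell)$.

For privacy, we transfer (3) to the guarded algorithm. Run both algorithms on the same randomness, and write $P$ and $P^\circ$ for the guarded and unguarded laws on $\bar x$. The runs agree outside the event $\mathsf{Bad}$ that the unguarded position leaves $[-L,L]$. Put $\beta=3e^{-\lambda}$.

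Let $\Omega_1$ be the event that order $(h,j)$ is firm, or is flexible with $V\le q_r$. Let $\Omega_0$ be the event that it is not firm. Both events are determined by $\omega$, and in either run $f_{h,j}=b$ implies $\Omega_b$. Without the guard, a flexible order is filled with probability between $e^{-\gamma}q_r$ and $q_r\le1/2$. Hence $\Pr[\Omega_b]\le2P^\circ[f_{h,j}=b]$. By Lemma 10, for every event $A$ on the fills,
$$\big|P[A,\,f_{h,j}=b]-P^\circ[A,\,f_{h,j}=b]\big|\le\Pr[\mathsf{Bad}\cap\Omega_b]\le2\beta\,P^\circ[f_{h,j}=b].$$
Applying this also to the sure event and dividing, the two conditional laws are within total variation distance $4\beta/(1-2\beta)$. On $\bar x'$, the guarded and unguarded laws are within $\beta$. With Lemma 9, this proves (3) for Steered-match.

Averaging (3) over $b$ gives condition (a) of Definition 4. Comparing $b=0$ with $b=1$ through the right-hand side of (3) gives condition (b). Both hold with parameters $(O(\gamma),O(e^{-\lambda}))=(O(\varepsilon/c_0),O(\delta/c_0))$, which are at most $(\varepsilon,\delta)$ for large $c_0$. If $x_{h,j}=0$, there is nothing to prove. ◀

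**Proof. (Lemma 6)** We have $\|e_j\|_1\le H$ and
$$\xi_t(Z\pm e_j)=\xi_t(Z)\pm\mathbf 1[t\ge j].\tag{4}$$
The shift therefore changes the Laplace density by a factor of at most $e^\gamma$, and likewise the acceptance probability.

Before rejection, $\mathbb E\exp(\pm\gamma Z_v/(2H))=4/3$. By Markov's inequality and $m<2^H$,
$$\Pr[\|\xi\|_\infty>6H^2/\gamma]\le2\cdot2^H(4/3)^He^{-3H}<1/2.$$
So a draw is accepted with probability at least $1/2$. A draw with $\|\xi\|_\infty>\Xi$ is accepted with probability at most $e^{-\lambda}$. The tail bound follows. ◀

**Proof. (Lemma 7)** Let $w(z)=e^z$ for $z\le0$ and $w(z)=1+z/2$ for $z\ge0$. Then $(\ln\mu)'=1/w$ and $0\le(\ln w)'\le1$. Put $w_r=w(z_r)$ and $\tau=\lambda w_r$. The choice of $R$ gives $1/(2\gamma)\le w_R\le1/\gamma$, so $\mu_r\le\mu_R=\lambda w_R^2\le\lambda/\gamma^2$.

*Size of the parameters.* We claim
$$\tau\ge1,\qquad\mu_r\le\tau/\gamma\le r/2.\tag{5}$$
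First, $w_r\ge1/\ln(em)\ge1/\lambda$. If $z_r\le0$, put $y=1/w_r\ge1$. Then $\mu_r/\tau=ye^{1-y}\le1$ and $r\ge2\lambda/\gamma\ge2\tau/\gamma$. If $z_r\ge0$, then $\mu_r/\tau=w_r\le1/\gamma$ and $r\ge(\lambda/\gamma)(2+z_r)=2\tau/\gamma$. This proves (5), and hence $q_r\le1/2$.

*Slope of the ramp.* For $r>r_0$ we have $z_r-z_{r-1}=\gamma/\lambda$, so $w_{r-1}\ge w_r/2$. Consequently $0\le\ln(\mu_r/\mu_{r-1})\le2\gamma/\tau$. Also $0\le\ln(r/(r-1))\le2/r\le\gamma/\tau$. Therefore
$$|\ln(q_r/q_{r-1})|\le2\gamma/\tau.\tag{6}$$

*Tails.* Every binomial $Y$ with mean at most $\mu_r$ satisfies
$$\Pr[|Y-\mathbb EY|>6\tau]\le2e^{-\lambda}.\tag{7}$$
For $z_r\ge0$, use the last bound in (1) with $\mu_r=\lambda w_r^2$ and $w_r\ge1$. For $z_r\le0$, such a downward deviation is impossible, and $\mu_r/\tau=ye^{1-y}\le2e^{-y/2}$. The middle bound in (1) then gives $\Pr[Y\ge6\tau]\le e^{-3y\tau}=e^{-3\lambda}$.

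*Likelihood ratios.* Put $p=\kappa q_r$ and $\nu=rp$. Let $\mathcal K$ be the set of integers $k\ge0$ with $|k-\nu|\le11\tau$. By (5), these satisfy $k<r-1$. If $r>r_0$ and $\tilde p$ lies between $p$ and $\kappa q_{r-1}$, then (5) and (6) give
$$|(r-1)\tilde p-\nu|\le1+\nu(e^{2\gamma/\tau}-1)\le5\le5\tau.$$
By (7), every law in the statement gives $\mathcal K$ mass at least $1-2e^{-\lambda}$, where $r=R$ in item 3. It remains to bound the likelihood ratios on $\mathcal K$ by $e^{\pm O(\gamma)}$.

For item 1, the ratio at $k$ is $(r-k)/(r-\nu)$. It differs from $1$ by at most $11\gamma$, because $r-\nu\ge\tau/\gamma$.

For item 2, differentiate the logarithm of the $\mathrm{Bin}(r-1,\tilde p)$ mass at $k$ with respect to $\ln\tilde p$. The derivative is $(k-(r-1)\tilde p)/(1-\tilde p)$, of absolute value at most $32\tau$. By (6), replacing $p$ with $\kappa q_{r-1}$ changes the logarithm by at most $64\gamma$. Combine this with item 1.

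For item 3, the ratio at $k$ is
$$\frac{R-k}{R-\nu}\cdot\frac\nu{k+1}.$$
The first factor was bounded above. The second is $1+O(\gamma)$, since $|k+1-\nu|\le12\tau$ and $\nu=\kappa\tau w_R\ge\tau/(4\gamma)$. ◀

**Proof. (Lemma 8)** By symmetry, let $h$ be a buyer, and let $B$ be the number of buyers in round $j$ of $\bar x$. If $B\le r_0$, then $u=r=r_0$ under both inputs. All buyers are flexible and are filled independently, and the sell side is treated identically. The two laws are then equal.

Suppose $B>r_0$. Neither input has phantom buyers, and the padded sell sides coincide. The two sides are independent. On each side, the set of filled orders other than $h$, including any phantoms, is uniform given its size. This remains true given $h$'s role and fill. So it suffices to compare sizes.

For a side whose flexible orders are filled with probability $\kappa q_r$, let $D(u)$ be the law of $u-r+\mathrm{Bin}(r,\kappa q_r)$, where $r=\min(u,R)$. Under $\bar x'$, the size has law $D(u')$ with $u'\in\{u-1,u\}$ and $u'\ge r_0$. We have $D(u')\approx D(u)$, by item 2 of Lemma 7 if $u\le R$ and by item 3 if $u>R$.

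Under $\bar x$, the size on the sell side has law $D(u)$. On the buy side, given $h$'s role, the size is independent of $h$'s fill. Its law is

- $D(u)$ if $h$ is idle;
- $u-r+\mathrm{Bin}(r-1,\kappa q_r)$ if $h$ is flexible;
- $D(u)-1$ if $h$ is firm, which requires $r=R$.

Each is $\approx D(u)$ by Lemma 7. Conditioning on $f_{h,j}=b$ gives a mixture of the three, which proves the first claim.

The roles do not depend on the sign, and $h$ is flexible with positive probability. A flexible order is filled with probability $q_r$ or $e^{-\gamma}q_r$. The complementary probabilities have ratio $(1-e^{-\gamma}q_r)/(1-q_r)\le2-e^{-\gamma}\le e^\gamma$. This proves the second claim. ◀

**Proof. (Lemma 9)** Let $Q_t(\cdot\mid s)$ be the law of the fills $f_t$ of round $t$ given its sign. With $\mathrm{sgn}(0)=+1$, a complete array $f$ of fills has probability
$$\int g(Z)\prod_{t=1}^mQ_t\big(f_t\mid\mathrm{sgn}(C_{t-1}(f)+\xi_{t-1}(Z))\big)\,dZ.$$
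Define a *blind* variant that leaves order $(h,j)$ out of the position. It uses $C_t-d\,\mathbf 1[t\ge j]$ in place of $C_t$, where $d=x_{h,j}f_{h,j}$. For fixed $f$, the number $d\in\{0,\pm1\}$ is a constant. By (4), translating $Z$ by $de_j$ turns the product above into the blind product.

By Lemma 6, the unguarded and blind probabilities of every array are therefore within a factor $e^{2\gamma}$. Their conditional probabilities given $f_{h,j}=b$ are within a factor $e^{4\gamma}$. So it suffices to compare the blind variant on $\bar x$, given $f_{h,j}=b$, with the unguarded algorithm on $\bar x'$.

Let $\mathcal H$ consist of $Z$ and all fills before round $j$. It determines $s_j$, and before conditioning it has the same law in both processes. By Bayes' rule and the second claim of Lemma 8, conditioning on $f_{h,j}=b$ changes its density by a factor in $[e^{-\gamma},e^\gamma]$.

Given any value of $\mathcal H$, the two laws of the other traders' fills in round $j$ are $\approx$, by the first claim of Lemma 8. Given $\mathcal H$ and those fills, the two processes have the same position, noise and remaining inputs. Their later rounds thus have the same law. Integrating over $\mathcal H$ gives (3). ◀

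**Proof. (Lemma 10)** Let $I_t^+$ and $I_t^-$ be the imbalances that the roles and uniform variables of round $t$ would produce with signs $+1$ and $-1$. These pairs are independent across rounds and independent of $Z$.

In a round without phantoms, the imbalance is the number of filled flexible buys minus the number of filled flexible sells. With $q=q_r$,
$$\mathbb Ee^{\gamma I_t^+}=\big(1+q(1-e^{-\gamma})\big)^r\big(1-q(1-e^{-\gamma})\big)^r\le1,$$
$$\mathbb Ee^{\gamma I_t^-}\le\exp\big(\mu_r(e^\gamma-1)(1-e^{-2\gamma})\big)\le e^{4\gamma^2\mu_r}\le e^{4\lambda}.$$
In a round with phantoms, $r=r_0$, and the imbalance is at most the number of filled flexible buys. Hence $\mathbb Ee^{\gamma I_t^\pm}\le\exp(\mu_{r_0}(e^\gamma-1))\le e^{\lambda/m}$.

Conditioning on $\omega$ fixes at most one Bernoulli summand in one round. It multiplies that round's bound by at most $e^\gamma$ and does not affect $Z$. With or without this conditioning, for $a\le t$ and $\sigma\in\{+,-\}$, the sum
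$$\Sigma(a,t,\sigma)=I_a^\sigma+\sum_{i=a+1}^tI_i^+$$
satisfies $\mathbb Ee^{\gamma\Sigma}\le e^{\gamma+4\lambda+\lambda}\le e^{6\lambda}$. It therefore exceeds $9\lambda/\gamma$ with probability at most $e^{-3\lambda}$.

Now suppose $\|\xi\|_\infty\le\Xi$ and $C_t>L$. Let $a\le t$ be the last round with $C_{a-1}\le\Xi$, which exists because $C_0=0$. Rounds $a+1,\dots,t$ all have sign $+1$, so
$$\Sigma(a,t,s_a)=C_t-C_{a-1}>L-\Xi\ge9\lambda/\gamma.$$
There are at most $2m^2$ triples $(a,t,\sigma)$, and the case $C_t<-L$ is symmetric. With Lemma 6, the total probability is at most $2e^{-\lambda}+4m^2e^{-3\lambda}\le3e^{-\lambda}$. ◀

**Proof. (Corollary 11)** Let $d=\lceil\lambda/\gamma\rceil$, and take a deposit of $L+2d$ units of each asset. After round $m$, draw an independent $\rho\in\{0,\dots,2d\}$ with mass proportional to $e^{-\gamma|\rho-d|}$, as in the freezing step of [5]. Burn $\rho$ units of the numeraire and $2d-\rho$ units of the traded asset.

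The remaining balances are $L+2d+(C_m-\rho)$ and $L-(C_m-\rho)$. They are nonnegative and reveal only $C_m-\rho$. Neighbouring masses of $\rho$ differ by a factor $e^\gamma$, and each endpoint has mass at most $e^{-\lambda}$. Hence $\rho\pm1\approx\rho$.

Given $f_{h,j}=b$, the position $C_m$ is a function of $W$ plus the constant $x_{h,j}b\in\{0,\pm1\}$. Under $\bar x'$, it is the same function of $W$. So (3) holds for Steered-match with $(W,C_m-\rho)$ in place of $W$, and we conclude as in Theorem 5. ◀

### A.2 The lower bounds

We take $\delta_0$ small, so that $\ell$ is large and $\ell^2/\varepsilon^2\le\ell^2\delta^{-2/5}\le\delta^{-1/2}$. In every application of Lemma 14 we will have $\mathbb EX\le\ell^2/\varepsilon^2$, so its error term is at most $\delta^{1/2}$.

Suppose two inputs differ by adding or removing $d$ orders, and an event $A$ depends only on traders whose inputs are unchanged. Applying Definition 4(a) $d$ times gives $\Pr'[A]\le e^{d\varepsilon}(\Pr[A]+d\delta)$. Put $k=\lfloor\ell/(8\varepsilon)\rfloor$, so that $\ell/10\le\varepsilon k\le\ell/8$. For $d=k$ we obtain
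$$\Pr{}'[A]\le\delta^{-1/8}\big(\Pr[A]+\delta^{1/2}\big).\tag{8}$$
Traders not mentioned below submit dummies.

**Proof. (Theorem 12)** Part (i) is Lemma 13. For (ii), take $c\le\min\{1,c_1/2\}$. Lemma 15 gives $\Lambda\ge c_1\ell/(2\varepsilon^2)$. If $m<\max\{m_0,\varepsilon^{-8}\}$, then $\ln\ln(em)=O(1/\varepsilon)$ and this bound suffices. Otherwise $L\le\sqrt m\,\ell/\varepsilon^2\le\ell m^{3/4}$, and Lemma 16 supplies the second term. Decrease $c$ as needed. ◀

**Proof. (Lemma 13)** *The term $\ell/\varepsilon$.* Let round 1 have $N=\lfloor n/2\rfloor\ge\max\{k,2\Lambda\}$ orders on each side. In expectation, at least half the sellers are filled. Choose the $k$ sellers most likely to be filled, and let $F$ count their fills. Then $\mathbb EF\ge k/2$, so $\Pr[F>k/4]\ge1/3$.

The imbalance among the remaining traders is $C_1+F$. If $L\le k/8$, it exceeds $L$ with probability at least $1/3$. When the chosen sellers submit dummies, it never exceeds $L$. Then (8) gives $1/3\le\delta^{3/8}$, which is false. Hence $L>k/8$.

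*The term $\ln^2m/\varepsilon$.* By the first part, we may assume that $m$ is large. Put $d=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$ and $N=\lfloor n/(2m)\rfloor\ge md(\Lambda+1)$. Give each round its own $N$ buyers and $N$ sellers, who are inactive in all other rounds.

Given $z\in\{0,1\}^m$, choose independently for each $t$ a uniform set $G_t$ of $d$ sellers of round $t$. Replace their orders with dummies if $z_t=0$, and run the mechanism. Let $F_t$ count the fills of $G_t$, and output
$$\hat c_t=\frac1d\sum_{i\le t}(I_i+F_i).$$
The summand $I_i+F_i$ is the imbalance among traders outside $G_i$, so the output uses no fill of any member of these sets. For each choice of the sets, the output is thus $(d\varepsilon,de^{d\varepsilon}\delta)$-DP in $z$. It is $(1,m^{-1/2})$-DP, since $d\varepsilon\le1$ and $de\delta\le e\delta^{4/5}\le\delta^{1/2}\le m^{-1/2}$.

The maximum error is at most $\big(L+\sum_i(dz_i-F_i)\big)/d$. If $z_i=0$, the $i$-th summand vanishes. If $z_i=1$, the mechanism's input does not depend on $G_i$, so $\mathbb E(d-F_i)\le d\Lambda/N\le1/m$. The expected maximum error is therefore at most $(L+1)/d$. Fact 2 gives $L+1=\Omega(\ln^2m/\varepsilon)$. Combining this with $L>k/8$ proves the lemma. ◀

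**Proof. (Lemma 14)** Let $\pi_i=\Pr[X_i=1\mid X_1,\dots,X_{i-1}]$. Suppose $0<p_i<1$, and let $A$ depend only on $X_1,\dots,X_{i-1}$. The probability $\Pr[A]$ is an average of its two conditional values given $X_i$. So Definition 4(b) implies
$$e^{-\varepsilon}\Pr[A]-\delta\le\Pr[A\mid X_i=1]\le e^\varepsilon\Pr[A]+\delta.$$
Multiply by $p_i$, and use $p_i\Pr[A\mid X_i=1]=\mathbb E[\pi_i\mathbf 1_A]$. Taking $A=\{\pi_i>e^\varepsilon p_i\}$ and $A=\{\pi_i<e^{-\varepsilon}p_i\}$ gives
$$\mathbb E(\pi_i-e^\varepsilon p_i)_+\le\delta p_i,\qquad\mathbb E(e^{-\varepsilon}p_i-\pi_i)_+\le\delta p_i.$$
These bounds are trivial when $p_i\in\{0,1\}$.

Generate the variables in order as $X_i=\mathbf 1[V_i\le\pi_i]$, with independent uniform $V_i$. The variables $X_i^\pm=\mathbf 1[V_i\le e^{\pm\varepsilon}p_i]$ are independent across $i$ and have the required means. Each of the events $X_i>X_i^+$ and $X_i<X_i^-$ has probability at most $\delta p_i$. A union bound finishes the proof. ◀

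**Proof. (Lemma 15)** Suppose that $T=\Lambda+L/m<c_1\ell/\varepsilon^2$ for a sufficiently small $c_1$. Put $J=\lfloor2T/k\rfloor+1$ and $N=\lfloor n/2\rfloor$. Then $Jk>2T$ and $Jk+\Lambda\le\ell/\varepsilon^2\le N$.

Start from the input with $N$ buyers and $N-Jk$ sellers in every round. Since $\mathbb EC_m\le L$, some round $j$ has $\mathbb EI_j\le L/m$. Add sellers to round $j$ alone, $k$ at a time. For $0\le i\le J$, let $\bar x^{(i)}$ be the resulting input with $N-ik$ sellers in that round.

Let $X$ count the unfilled buyers in round $j$, and let $\nu_i$ be its mean under $\bar x^{(i)}$. The loss bound gives $\nu_i\le ik+\Lambda$. The choice of $j$ gives $\nu_J\ge Jk-L/m$. Hence $\nu_J-\nu_0\ge Jk-T>Jk/2$. Take the first $i$ with $\nu_{i+1}-\nu_i\ge k/2$, and write $\nu=\nu_i$. Then
$$\nu\le\Lambda+(J-1)k/2\le2T\le2c_1\ell/\varepsilon^2.$$
In particular, $\varepsilon\nu\le20c_1k$. Set $a=e^\varepsilon\nu+k/12$.

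Under $\bar x^{(i+1)}$, the variable $X^-$ has mean
$$M\ge e^{-\varepsilon}(\nu+k/2)\ge e^\varepsilon\nu-3\varepsilon\nu+\frac k{2e}\ge a+\frac k{12}.$$
Its variance is at most $M$, and $M/(M-a)^2$ decreases for $M>a$. By Chebyshev's inequality, $\Pr[X^-<a]\le144(a+k/12)/k^2=O(1/\ell)$. Lemma 14 gives $\Pr[X\ge a]\ge1/2$.

Under $\bar x^{(i)}$, apply the first bound in (1) with $\theta=60\varepsilon$:
$$\Pr[X^+\ge a]\le\exp\big(-\theta k/12+e^\varepsilon\nu(e^\theta-1-\theta)\big)\le\exp\big(-\ell/2+O(\varepsilon^2\nu)\big)\le\delta^{1/4}.$$
The last step uses $\varepsilon^2\nu\le2c_1\ell$ with $c_1$ small. Lemma 14 gives $\Pr[X\ge a]\le\delta^{1/4}+\delta^{1/2}$.

The two inputs differ in $k$ sell orders, and $X$ depends only on the buyers. So (8) yields $1/2\le\delta^{-1/8}(\delta^{1/4}+2\delta^{1/2})$, a contradiction. ◀

**Proof. (Lemma 16)** Put $y=\frac14\ln m\le\ell/4$, $J=\lfloor\log_{16}(y/32)\rfloor$ and $N=Jk\le\ell^2/(8\varepsilon)\le n/2$. For large $m_0$ we have $J\ge4$ and $e^2ye^{-y}\le e^{-y/2}$.

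Start from the input with $N$ buyers and no sellers in every round. At most $L$ orders are filled in total. So in some round $j$, the number $X$ of filled buyers has mean at most $L/m\le\ell e^{-y}$. Add sellers to round $j$ alone, $k$ at a time, and let $\Pr_i$ refer to the input with $ik$ sellers. Set $a_i=16^i\lceil\ell/y\rceil$. We show by induction that
$$\Pr\nolimits_i[X\ge a_i]\le\delta^{1/4}\qquad(0\le i\le J).\tag{9}$$

For $i=0$, the middle bound in (1) gives $\Pr[X^+\ge a_0]\le(e^2ye^{-y})^{a_0}\le\delta^{1/2}$. Lemma 14 gives (9).

Assume (9) for some $i<J$, and form $X^\pm$ for that input. Lemma 14 gives $\Pr[X^-\ge a_i]\le2\delta^{1/4}$. We can obtain $X^-$ from $X^+$ by keeping each success independently, with a probability of at least $e^{-2\varepsilon}>1/8$. Since $\mathrm{Bin}(8a_i,1/8)$ has median $a_i$,
$$\Pr[X^+\ge8a_i]\le2\Pr[X^-\ge a_i]\le4\delta^{1/4}.$$
Reveal the summands of $X^+$ until their total reaches $8a_i$. The sum of the remaining ones is stochastically dominated by a fresh copy of $X^+$. Hence
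$$\Pr[X^+\ge16a_i]\le\Pr[X^+\ge8a_i]^2\le16\delta^{1/2}.$$
By Lemma 14 and (8), $\Pr_{i+1}[X\ge a_{i+1}]\le18\delta^{3/8}\le\delta^{1/4}$. This proves (9).

Finally, $a_J\le(y/32)(2\ell/y)=\ell/16\le k\le N/4$. On the last input, therefore, $\mathbb EX\le N/4+\delta^{1/4}N\le N/2$. Round $j$ of that input has $N$ orders on each side, so
$$\Lambda\ge N/2=Jk/2=\Omega\big((\ell/\varepsilon)\ln\ln m\big).\qquad◀$$
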